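# MATRIX FLOWS AND THE STEADY-STATE COMMUNICATION NEEDED FOR DISTRIBUTED NASH EQUILIBRIUM SEEKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many real signals each link of a fixed $n$-node network must carry for the players of a smooth, strongly monotone game to reach its Nash equilibrium (NE). The form of the costs is known to the designer, and their data are private. Algorithms may be nonlinear and have any finite memory, but they must be *regular*: their rest equations and rest points are Lipschitz, and the equilibrium error is at most a constant times the residual. Smooth exponentially stable algorithms are regular. For quadratic games we give an exact answer on every network: $k_e$ signals on each link $e$ suffice if and only if a certain matrix-valued flow exists with rank at most $k_e$ on $e$. A singularly perturbed algorithm attains these numbers with global exponential convergence under convex constraints. For nondegenerate aggregative games with $r$ aggregates, local solvability holds exactly when the signals contain $2r$ disjoint spanning trees. For general smooth games, near generic points and amortized over independent copies, the Hessian cut bound is attainable within a factor $O(\log n)$. We construct quadratic games for which a factor $(\log n)^{1-o(1)}$ is necessary.

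*Key words and phrases.* Nash equilibrium seeking, distributed algorithm, message dimension, aggregative game, flow-cut gap, smart grid.

**1. Introduction.** Electricity users who own generators are coupled through prices, while their meters communicate only with a few neighbors. Each user $i$ solves

$$\min_{x_i\in A_i}\ f_i(x,c)+\psi_i^\top x_i, \tag{1}$$

where $x_i$ is its action. The load $c_i$ and the cost coefficient $\psi_i$ are known only at node $i$.

Nguyen, Hoang and Ahn [21] seek the NE of such a game by singularly perturbed dynamics in which each player keeps its own pace. Their second algorithm uses the aggregative structure and exchanges a fixed number of variables per link. Their third is meant for more general games and exchanges order $n$ variables. The two costs are compared in [21, Remark 1]. We study the question behind this comparison: for a given game on a given network, which numbers of signals on the links are enough?

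Algorithms that track an aggregate or estimate all actions [4], [5], [14] give upper bounds. Bit rates are studied in [20], [23]. Lower bounds on the number of real messages go back to mechanism theory [7], [11] and to Abelson [1], who use the rank of a mixed Hessian across a bipartition; mechanisms with individually addressed messages are treated in [18]. For linear relations, the cut bound is known to be exact on trees [9]. The work [6] poses the corresponding realization problem for matrices on general graphs, and treats the ring through a low-rank completion problem.

Cycles are the main difficulty, because information can be split among paths and coded. For routing, the gap to the cut bound is logarithmic [15], [17]. It was conjectured in [16] that coding does not improve on routing for undirected unicast demands. The unconditional separations between coding and cuts that we know of, such as those in [2], are by constant factors.

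Our first contribution is an exact criterion for quadratic games on every network, valid for all regular algorithms (Theorem 4.2). The second is a combinatorial criterion for nondegenerate aggregative games, which need not be quadratic (Theorem 5.1). The third determines the worst-case amortized loss of the cut bound to be $(\log n)^{1+o(1)}$ (Theorems 6.3 and 6.5). The lower bound needs no conjecture, but it concerns regular real-valued algorithms rather than codes over finite alphabets. All convergence results for nonquadratic games are local.

Several ideas are borrowed. Our conservation law is in the spirit of Tellegen's theorem [25], and the rank criterion resembles the min-rank of index coding [3]. Lemma 6.4 is a displacement-rank [12] analogue of the metric bound for routing [17]; it was suggested by replica invariants of entanglement [10]. Cuts are controlled by Fourier analysis as in [13], together with the counting argument of [24].

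Section 2 collects tools and Section 3 states the model. Sections 4, 5 and 6 treat quadratic, aggregative and general games. Section 7 returns to power generation, and Section 8 concludes. Graph notation and proofs are in the Appendices.

Smooth means $C^\infty$, and logarithms are to base 2. We write $[Q]=\{1,\dots,Q\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_j$ for a unit vector. The terms E.S. and G.E.S. mean locally and globally exponentially stable.

**2. Preliminary.**

**2.1. Stabilization by separated time scales.** We use the Fisher–Fuller argument [8], with pivots chosen on nonzero entries.

**Lemma 2.1.** *Let $M$ be a real matrix with $l$ columns, which are linearly independent. There are distinct rows $\pi(1),\dots,\pi(l)$ with $M_{\pi(j)j}\ne0$, and real gains $\kappa_j$, such that $[-\kappa_iM_{\pi(i)j}]_{i,j=1}^l$ is Hurwitz.*

*Proof.* See Appendix B.

**2.2. Maps and forms of constant rank.** Finitely many continuous matrix functions have locally constant ranks on an open dense set. We use two standard local facts.

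(R1) If a smooth map $\zeta$ has constant rank near $w^0$, there is a smooth $R$ with $R\circ\zeta=0$ near $w^0$ and $\ker DR(\zeta(w^0))=\operatorname{im}D\zeta(w^0)$.

(R2) (Darboux) The kernel of a smooth closed two-form of constant rank $2r$ is locally $\ker Dm$ for a submersion $m$ into $\mathbb R^{2r}$.

**2.3. Trees in a network.**

(T1) (Nash-Williams [19], Tutte [26]) A multigraph has $t$ edge-disjoint spanning trees if and only if, for every $h$, each partition of its vertices into $h$ nonempty parts is crossed by at least $t(h-1)$ edges.

A *decomposition tree* of a connected graph $(V,E)$ is a tree with leaf set $V$. Each of its vertices is hosted by a node of $V$, each leaf by itself, and each of its edges is assigned a path between the hosts of its ends. A tree edge $t$ splits the leaves into $S_t$ and its complement. Given capacities $k_e>0$, the load of the tree on $e\in E$ is the sum of $k(\partial S_t)$ over the tree edges $t$ whose paths use $e$.

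(T2) (Räcke [22]) There is a finitely supported distribution on decomposition trees whose expected load on every $e$ is at most $C_0k_e\log n$, where $C_0$ is an absolute constant.

**3. Game formulation.** The network is a connected undirected graph with $n\ge2$ nodes (see Appendix A). Node $i$ holds $u_i=(x_i,c_i)$. Either component may have dimension zero, which accommodates loads and relays. Write $x\in\mathbb R^d$, $u\in\mathbb R^p$, and

$$F(u)=\big(\nabla_{x_i}f_i(x,c)\big)_{i\in V}.$$

The sets $A_i$ are closed and convex, and $f_i$ is convex in $x_i$. We work on a nonempty open set $U$ on which $x_i\in\operatorname{int}A_i$, $F$ is smooth, and $\partial_xF+\partial_xF^\top\succ0$. For $u\in U$, the profile $x$ is a NE for the data $(c,\psi)$ exactly when $F(u)+\psi=0$. The game is *quadratic* if $F(u)=Bu$ on all of $\mathbb R^p$; constant terms are absorbed in $\psi$. The designer knows $F$ and the graph, but not the values of $c$ and $\psi$.

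In an algorithm, node $i$ has a finite-dimensional internal state $\xi_i$, and link $e$ carries a vector $m_e$ of at most $k_e$ real signals. Both directions are counted together, and we call $k=(k_e)$ the *loads*. The algorithm is at rest when

$$R_i\big(\xi_i,u_i,\psi_i,(m_e)_{e\ni i}\big)=0,\qquad i\in V. \tag{2}$$

These equations say that the state and action of node $i$ do not move, and that its outgoing signals have their prescribed values. In discrete time, all signals of one iteration are counted.

**Definition 3.1.** A *regular algorithm solves the game at* $u^0\in U$ if the following hold.

(C1) Near $u^0$ there is a Lipschitz map $u\mapsto(\xi(u),m(u))$ such that $(\xi(u),u,-F(u),m(u))$ satisfies (2).

(C2) On a neighborhood of the configuration belonging to $u^0$, the $R_i$ are Lipschitz and $|F(u)+\psi|\le C\sum_i|R_i|$ for some $C$.

By the inverse function theorem, this covers every smooth algorithm with an E.S. rest point whose action is the NE for all nearby data. For quadratic games, it also covers every affine algorithm whose rest points exist for all data and are all correct. Neutral modes, such as those of proportional-integral consensus, are therefore allowed. Algorithms that never settle, or that are correct only under a special initialization, are outside the definition.

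**Definition 3.2.** An integer vector $k$ is *feasible* if, at every $u^0$ in a dense subset of $U$, some regular algorithm with loads $k$ solves the game. A real vector $k$ is *achievable* if, for some $N$ and every $u^0$ in a dense subset of $U$, some regular algorithm solves $N$ independent copies of the game at $(u^0,\dots,u^0)$ with at most $Nk_e$ signals on each link $e$.

The copies may be thought of as hourly markets cleared together.

Let $\Pi_i$ and $\tilde\Pi_i$ be the diagonal projections of $\mathbb R^d$ and $\mathbb R^p$ onto the coordinates of node $i$. Let $\nu_{ie}$ be the incidence coefficients of the graph. A *matrix flow* for $B\in\mathbb R^{d\times p}$ is a family $\Phi_e\in\mathbb R^{d\times p}$ with

$$\sum_e\nu_{ie}\Phi_e=b_i:=\Pi_iB-B\tilde\Pi_i,\qquad i\in V. \tag{3}$$

Each entry of $\Phi$ is an ordinary flow, whose value is the corresponding entry of $B$, between the owners of its row and its column. What a link pays for is the rank of $\Phi_e$.

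**Lemma 3.3.** *If a regular algorithm with loads $k$ solves the game at $u^0$, then for almost every $u$ near $u^0$ the matrix $DF(u)$ has a flow with $\operatorname{rank}\Phi_e\le k_e$ for all $e$.*

*Proof.* See Appendix B.

**4. A distributed algorithm with the fewest signals for quadratic games.** A *realization* of $F$ at $u^0$ consists of a vector $z$ and smooth scalar equations $r_l(u,z)=0$ with the following properties.

- The entries of $z$ are link signals and node variables. The variables of node $i$ include an estimate $y_i$ of $F_i$.
- Each equation belongs to a node $i$. It involves only $u_i$, the variables of that node, and the signals on its links.
- Near $u^0$ there is a smooth solution $z(u)$ with $y(u)=F(u)$, and $\partial_zr$ is injective at $(u^0,z(u^0))$.

The realization is *linear* if the $r_l$ are linear. Apply Lemma 2.1 to $\partial_zr$. Since $z_j$ occurs in equation $\pi(j)$, the owner of this equation either holds $z_j$ or is an end of its link. That node integrates $z_j$ and, if $z_j$ is a signal, sends it to the other end. Each signal is thus transmitted in one direction only.

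---
**Algorithm 1** With action limits and individual rates $\gamma_i>0$

**Fast Dynamic:** at the owner of equation $\pi(j)$,
$$\epsilon\dot z_j=-\kappa_j\,r_{\pi(j)}(u,z). \tag{4}$$

**Slow Dynamic:** at player $i$,
$$\dot x_i=\gamma_i\Big(\operatorname{proj}_{A_i}\big(x_i-\alpha(y_i+\psi_i)\big)-x_i\Big). \tag{5}$$

---

**Lemma 4.1.** *Fix a realization at $u^0$, any rates $\gamma_i>0$, and a sufficiently small $\alpha>0$. For all sufficiently small $\epsilon>0$, Algorithm 1 is regular and solves the game at $u^0$, with an E.S. rest point. If the game is quadratic and the realization is linear, then for all data $(c,\psi)$ the algorithm is G.E.S., and its action converges to the NE of the constrained game (1).*

*Proof.* See Appendix B.

**Theorem 4.2.** *For a quadratic game and a vector $k$ of nonnegative integers, the following are equivalent.*

*(a) Some regular algorithm with loads $k$ solves the game at some point.*

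*(b) $B$ has a matrix flow with $\operatorname{rank}\Phi_e\le k_e$ for all $e$.*

*(c) $F$ has a linear realization with loads $k$.*

*In that case Algorithm 1, with loads $k$, reaches the constrained NE exponentially from every initialization.*

*Proof.* See Appendix B.

In particular, for quadratic games neither nonlinear processing nor additional memory saves a signal.

**5. A distributed algorithm for aggregative games.** Suppose that, for smooth maps $G_i$ and $\varphi_j$,

$$F_i(u)=G_i(u_i,\sigma),\qquad \sigma=\sum_{j\in V}\varphi_j(u_j)\in\mathbb R^r. \tag{6}$$

We call the game *nondegenerate* if $\partial_\sigma G_i$ and $D\varphi_i$ have rank $r$ throughout $U$, for every node $i$. Thus every node influences every aggregate and responds to it.

**Theorem 5.1.** *Let the game be nondegenerate aggregative, let $u^0\in U$, and let $k$ be a vector of nonnegative integers. A regular algorithm with loads $k$ solves the game at $u^0$ if and only if the multigraph with $k_e$ copies of each link $e$ has $2r$ edge-disjoint spanning trees. In that case Algorithm 1 does so with an E.S. rest point.*

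*Proof.* See Appendix B.

**6. General games and the cut bound.** Put $\Psi(u,\lambda)=\lambda^\top F(u)$, and assign $w_i=(u_i,\lambda_i)$ to node $i$. For $S\subseteq V$ define the *cut rank*

$$\rho(S)=\max_{U\times\mathbb R^d}\ \operatorname{rank}\frac{\partial^2\Psi}{\partial w_S\,\partial w_{S^c}}.$$

For a quadratic game, $\rho(S)=\operatorname{rank}B_{S,S^c}+\operatorname{rank}B_{S^c,S}$. The next lemma is the bound of [1], [7], [11] in our setting.

**Lemma 6.1.** *Every feasible or achievable $k$ satisfies*

$$k(\partial S)\ge\rho(S)\quad\text{for all }S\subseteq V. \tag{7}$$

*Proof.* See Appendix B.

**Lemma 6.2.** *Consider a tree whose vertices include $V$, the other vertices holding no data or actions. Let $S_e$ be the set of nodes of $V$ on one side of its edge $e$. At every point of an open dense subset of $U$, $F$ has a realization on this tree with at most $2\rho(S_e)$ signals on each $e$. If there are no data $c$ and $F=\nabla\mathcal H$ for a potential $\mathcal H$, then $\rho(S_e)$ signals suffice.*

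*Proof.* See Appendix B.

On a radial network, (7) is therefore exact for such potential games, and exact within a factor 2 for all smooth games. For arbitrary networks we obtain the following.

**Theorem 6.3.** *There is an absolute constant $C$ such that, for every smooth game as in Section 3 and every positive vector $k$ satisfying (7), the vector $(C\log n)k$ is achievable by Algorithm 1.*

*Proof.* See Appendix B.

To show that the logarithm is needed, we label the nodes by matrices. A cut is the special case in which the labels are the scalars 0 and 1.

**Lemma 6.4.** *Let $k$ be achievable for a quadratic game. For all real matrices $g_i$, $i\in V$, of a common size,*

$$\operatorname{rank}\big[B_{ij}\otimes(g_i-g_j)\big]_{i,j\in V}\ \le\sum_{e=\{i,j\}\in E}k_e\operatorname{rank}(g_i-g_j). \tag{8}$$

*Proof.* See Appendix B.

**Theorem 6.5.** *For infinitely many $n$ there are a connected $n$-node network and a strongly monotone quadratic game with vector actions such that the constant load $120$ satisfies (7), whereas every achievable $k$ has*

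$$\max_ek_e\ \ge\ \frac{\log n}{2^{C\sqrt{\log\log n}}}.$$

*Here $C$ is an absolute constant.*

*Proof.* See Appendix B.

**Remark 1.** (Comparison between one copy and many copies) Theorem 6.3 fails without amortization. Take scalar actions and no data $c$ on a cubic expander. Then $\rho(S)\le2\min(|S|,|S^c|)=O(|\partial S|)$, so a bounded load satisfies (7). By the proof of Theorem 4.2, a matrix $B$ that is feasible with constant load $k$ is determined by $n$ subspaces of $\mathbb R^{3k+2}$. Such matrices lie in a semialgebraic set of dimension at most $n(3k+2)^2$. A generic $B\in\mathbb R^{n\times n}$ therefore needs $k\ge(\sqrt n-2)/3$.

**7. Application to the game of power generation.** In the game of [21], up to constant terms,

$$F_i(u)=(2\phi_i+\varrho)x_i-\varrho c_i+\varrho\sum_j(x_j-c_j),$$

where $\varrho>0$ is the slope of the price and $\phi_i\ge0$ is the quadratic cost coefficient. The game is quadratic and strongly monotone, so Theorem 4.2 applies to any placement of players and loads.

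Suppose that every bus hosts a player. Then Theorem 5.1 applies with $r=1$, and the loads must contain two disjoint spanning trees. The least total number of signals is $2(n-1)$, which is 234 for 118 buses. Algorithm 1 attains it with global exponential convergence, under generation limits and at arbitrary rates $\gamma_i$. On a ring with $n\ge3$, one signal per link satisfies (7) but is not feasible, since $n<2(n-1)$.

**8. Conclusion.** For regular algorithms, the signals needed in a quadratic game are exactly the ranks of a matrix flow. The flow law gives a spanning tree criterion for nondegenerate aggregative games. It also shows that the amortized $O(\log n)$ approximation by cuts has the optimal exponent. We have not removed the factor $2^{O(\sqrt{\log\log n})}$ between Theorems 6.3 and 6.5, and we have no exact criterion for arbitrary nonquadratic games on meshed networks. The best convergence rate at minimal loads is another open question.

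**Appendix A.** (Communication graph) Each link $e\in E$ is given an arbitrary orientation, with ends $e^+$ and $e^-$. We put $\nu_{ie}=\pm1$ if $i=e^\pm$, and $\nu_{ie}=0$ otherwise, so that $\sum_i\nu_{ie}=0$. The orientation does not restrict the direction of transmission. For $S\subseteq V$, the set $\partial S$ consists of the links with exactly one end in $S$, and $k(\partial S)=\sum_{e\in\partial S}k_e$.

**Appendix B.**

**Proof of Lemma 2.1:** Keep $l$ independent rows and expand their determinant along the last column. Some row has both a nonzero entry and a nonzero cofactor; call it $\pi(l)$. Repeat with that cofactor. All leading principal minors of $[M_{\pi(i)j}]$ are then nonzero.

Suppose that $\kappa_1,\dots,\kappa_{j-1}$ make the leading block of order $j-1$ Hurwitz. With $\kappa_j=0$, the block of order $j$ has $j-1$ stable eigenvalues and a simple zero eigenvalue. For small $\kappa_j$, the former stay stable and the latter stays real. The determinant is a nonzero multiple of $\kappa_j$, so one sign of $\kappa_j$ makes the last eigenvalue negative. □

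**Proof of Lemma 3.3:** By Rademacher's theorem, $m(\cdot)$ is differentiable at almost every $u$ near $u^0$. Fix such a point, and put $M_e=Dm_e(u)$ and $B=DF(u)$. Let vectors $X^i\in\mathbb R^p$, $i\in V$, satisfy

$$M_e(X^{e^+}-X^{e^-})=0\quad\text{for all }e. \tag{9}$$

For small $t$, give node $i$ the values $(\xi_i,u_i,\psi_i)$ that it has in the rest configuration of $u+tX^i$. Give link $e$ the signal $m_e(u+tX^{e^+})$. By (9), the signals at node $i$ differ by $o(t)$ from those in its own rest configuration. Hence every $R_i$ is $o(t)$.

The assembled configuration has

$$\hat u=u+t\sum_i\tilde\Pi_iX^i,\qquad\hat\psi=-F(u)-t\sum_i\Pi_iBX^i+o(t).$$

Thus $F(\hat u)+\hat\psi=-t\sum_ib_iX^i+o(t)$, and (C2) gives $\sum_ib_iX^i=0$.

The linear map $(X^i)\mapsto\sum_ib_iX^i$ vanishes on the solutions of (9), so it factors through the left sides of (9). That is, there are matrices $L_e$ with

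$$\sum_ib_iX^i=\sum_eL_eM_e(X^{e^+}-X^{e^-})\quad\text{for all }(X^i).$$

Comparing the coefficients of $X^i$ shows that $\Phi_e=L_eM_e$ satisfies (3). Its rank is at most $k_e$. □

**Proof of Lemma 4.1:** Consider first the linear case. For small $\alpha$, strong monotonicity makes
$$\mathcal T(x)=\operatorname{proj}_{\prod_iA_i}\big(x-\alpha(F(x,c)+\psi)\big)$$
a contraction with a factor $\vartheta<1$. Its fixed point is the NE $x^*$.

Put $\tilde x=x-x^*$ and $\tilde z=z-z(u)$, and let $K$ be the Hurwitz matrix of Lemma 2.1. Then

$$\dot{\tilde z}=\epsilon^{-1}K\tilde z-(\partial_xz)\dot x,\qquad \dot x=\operatorname{diag}(\gamma_iI)\big(\mathcal T(x)-x+\delta\big),\qquad|\delta|\le\alpha|\tilde z|.$$

Let $W\succ0$ solve $K^\top W+WK=-I$, and put $\mathcal V=\sum_i|\tilde x_i|^2/(2\gamma_i)+\tilde z^\top W\tilde z$. Since $|\dot x|\le\max_i\gamma_i\,(2|\tilde x|+\alpha|\tilde z|)$,

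$$\dot{\mathcal V}\le-(1-\vartheta)|\tilde x|^2+C_1|\tilde x||\tilde z|-(\epsilon^{-1}-C_1)|\tilde z|^2,$$

with $C_1$ independent of $\epsilon$ and of the data. The right side is negative definite for small $\epsilon$, which proves the global claim.

In general, the projection is inactive near the rest point $(x^0,z(u^0))$ for the data $(c^0,-F(u^0))$. The linearization there is a system of the kind just treated, without constraints, so it is Hurwitz. For nearby data, the rest point is $(x^*,z(x^*,c))$ and remains E.S. The inverse function theorem gives (C1) and (C2). □

**Proof of Theorem 4.2:** Lemma 3.3 gives (a)⇒(b). Lemma 4.1 gives (c)⇒(a) and the final claim.

Assume (b), and factor $\Phi_e=L_eM_e$, where $M_e$ has $k_e$ rows. Let node $i$ impose linear equations stating that

$$\big(u_i,y_i,(m_e)_{e\ni i}\big)\in\big\{\big(X_i,(BX)_i,(M_eX)_{e\ni i}\big):X\in\mathbb R^p\big\}. \tag{10}$$

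For every $u$, these equations are solved by $y=Bu$ and $m_e=M_eu$. Conversely, take any solution and let $X^i$ be a witness for (10) at node $i$. By (3),

$$\sum_e\nu_{ie}L_em_e=b_iX^i=\Pi_iy-B\tilde\Pi_iu.$$

Summing over $i$ gives $y=Bu$.

It remains to make the signals unique. The solutions with $u=0$ have $y=0$, and their signals form a subspace $\mathcal Z$. Choose $\dim\mathcal Z$ scalar signals that form a coordinate system on $\mathcal Z$. For each of them, let one end of its link impose that it is zero. Now every $u$ has exactly one solution $z=(y,m)$, and this solution has $y=Bu$. This is a linear realization. □

**Proof of Theorem 5.1:** *Sufficiency.* Root all trees at one node, and use two trees for each component of $\sigma$. On the first, every node sends its parent the sum of its own contribution and the signals of its children. On the second, the total is copied from the root to all nodes. Each node then sets $y_i=G_i(u_i,\sigma)$ using its copy. These equations are triangular in $z$ with unit diagonal. They form a realization, and Lemma 4.1 applies.

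*Necessity.* Take a flow for $DF(u)$ from Lemma 3.3. Up to a block-diagonal matrix, which does not affect (3), $DF(u)$ has blocks $\partial_\sigma G_i\,D\varphi_j$. Multiply the flow on the left by a block-diagonal matrix of left inverses of the $\partial_\sigma G_i$. Multiply it on the right by a block-diagonal matrix of right inverses of the $D\varphi_j$. Ranks do not increase, and the right side of (3) becomes $(\mathbf e_i\mathbf 1^\top-\mathbf 1\mathbf e_i^\top)\otimes I_r$.

Fix a partition into $h\ge2$ parts. Sum (3) over each part, and keep the block rows and columns of one representative per part. This gives a flow on the crossing links, with right side $(\mathbf e_j\mathbf 1^\top-\mathbf 1\mathbf e_j^\top)\otimes I_r$ at part $j$, the vectors now lying in $\mathbb R^h$. All sums below are over crossing links.

Change the basis of $\mathbb R^h$, on both sides, so that $\mathbf 1$ becomes the first basis vector. The right side and the flow take the forms

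$$\begin{bmatrix}0&-\bar{\mathbf e}_j^\top\\ \bar{\mathbf e}_j&0\end{bmatrix}\otimes I_r,\qquad\Phi_e=\begin{bmatrix}*&X_e\\Y_e&Z_e\end{bmatrix},$$

where the $\bar{\mathbf e}_j$ span $\mathbb R^{h-1}$. Consequently the rows of all the $X_e$ together span $\mathbb R^{(h-1)r}$, and so do the columns of all the $Y_e$. Moreover, $(Z_e)$ is a circulation.

Let $\mathcal R$ be the sum of the row spaces of the $Z_e$, and $\mathcal C$ the sum of their column spaces. Block elimination with $Z_e$ gives

$$\operatorname{rank}\Phi_e\ge\operatorname{rank}Z_e+\dim\frac{\operatorname{row}X_e+\mathcal R}{\mathcal R}+\dim\frac{\operatorname{col}Y_e+\mathcal C}{\mathcal C}.$$

Summing over $e$,

$$\sum_ek_e\ge2r(h-1)+\sum_e\operatorname{rank}Z_e-\dim\mathcal R-\dim\mathcal C. \tag{11}$$

Multiply the conservation law for $Z$ at part $j$ by $j$, and sum over $j$. This yields $\sum_et_eZ_e=0$, where each $t_e$ is a difference of two distinct indices and so is nonzero. Write $Z_e=Z_e'Z_e''$ with inner dimension $\operatorname{rank}Z_e$. The block row $[t_eZ_e']_e$ has rank $\dim\mathcal C$, the block column $[Z_e'']_e$ has rank $\dim\mathcal R$, and their product is zero. Hence $\dim\mathcal R+\dim\mathcal C\le\sum_e\operatorname{rank}Z_e$.

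By (11), at least $2r(h-1)$ signals cross the partition. Now apply (T1). □

**Proof of Lemma 6.1:** Let an algorithm solve the game at $u^0$. Suppose that the rest configurations of two nearby points $u,u'$ have the same signals on $\partial S$. Using the first on $S$ and the second on $S^c$ gives another rest configuration. By (C2),

$$F_S(u_S,u'_{S^c})=F_S(u),\qquad F_{S^c}(u_S,u'_{S^c})=F_{S^c}(u').$$

The same holds with $u$ and $u'$ exchanged. Thus, for any $w=(u,\lambda)$ and $w'=(u',\lambda')$,

$$\Psi(w)+\Psi(w')-\Psi(w_S,w'_{S^c})-\Psi(w'_S,w_{S^c})=0. \tag{12}$$

Let the mixed Hessian $H_{S,S^c}$ have rank $r$ at $w^0=(u^0,\lambda^0)$. Choose $X,Y$ with $X^\top H_{S,S^c}Y=I_r$, and put $w(t)=(w^0_S+Xt,\ w^0_{S^c}+Yt)$ for small $t\in\mathbb R^r$. For the pair $w(t),w(t')$, the left side of (12) equals $(t-t')^\top\bar H(t-t')$, where $\bar H$ is an average of matrices close to $I_r$. It is positive when $t\ne t'$.

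The signals on $\partial S$ are therefore a continuous injective function of $t$. Invariance of domain gives $k(\partial S)\ge r$. The maximal rank is attained on an open set, so $u^0$ can be taken in the dense set of Definition 3.2. For $N$ copies, both the rank and the bound on the number of signals are multiplied by $N$. □

**Proof of Lemma 6.2:** Let $\eta=\nabla\Psi$ and $H=\nabla^2\Psi$. In this proof, $\Pi_i$ projects onto the coordinates $w_i$ and is zero at the additional vertices. Put $b_i=\Pi_iH-H\Pi_i$. Orient each edge so that $S_e$ lies on the side of $e^+$, and put $\Phi_e=\sum_{i\in S_e}b_i$. Since $\sum_ib_i=0$, these matrices satisfy (3) on the tree.

The matrix $\Phi_e$ has rank $2\operatorname{rank}H_{S_e,S_e^c}\le2\rho(S_e)$. It is the matrix of the closed two-form $\sum_{i\in S_e}dw_i\wedge d\eta_i$.

Every nonempty open set of points $w$ has a nonempty open subset on which these ranks are constant. After shrinking it, (R2) gives maps $m_e$, with at most $2\rho(S_e)$ components, such that $\ker Dm_e=\ker\Phi_e$. Shrink again so that all the maps

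$$\zeta_i(w)=\big(w_i,\eta_i(w),(m_e(w))_{e\ni i}\big)$$

have constant rank, and choose a point $w^0=(u^0,\lambda^0)$ there. Give vertex $i$ the equations supplied by (R1) for $\zeta_i$. The unknowns are $z=(\eta,m)$.

We check that the Jacobian in $z$ is injective. Let $(\delta\eta,\delta m)$ be in its kernel. By (R1), for each $i$ there is $X^i$ with

$$\Pi_iX^i=0,\qquad\Pi_iHX^i=\Pi_i\,\delta\eta,\qquad Dm_eX^i=\delta m_e\quad(e\ni i).$$

Since $\ker Dm_e=\ker\Phi_e$, the vector $\chi_e=\Phi_eX^i$ is the same for both ends $i$ of $e$. By (3), $\sum_e\nu_{ie}\chi_e=\Pi_i\,\delta\eta$. Summing over all vertices gives $\delta\eta=0$. Summing over one side of $e$ then gives $\chi_e=0$, and hence $\delta m_e=0$.

Freeze $\lambda=\lambda^0$. The $\lambda$-part of $\eta$ is $F(u)$, so we have a realization at $u^0$. The points at which such a realization exists form an open set, and we have shown that it is dense.

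For a potential game, use $\mathcal H(x)$ in place of $\Psi(w)$. The number of signals is then twice the rank of the mixed Hessian of $\mathcal H$. This equals the rank of the mixed Hessian of $\Psi$ at $\lambda=0$, which is at most $\rho(S_e)$. □

**Proof of Theorem 6.3:** Take the distribution in (T2). Subdivide each edge of each tree along its assigned path, so that adjacent vertices have equal or adjacent hosts. Apply Lemma 6.2, and let each host take over the variables and equations of its vertices. By (7), this is a realization on the network whose number of signals on each link is at most twice the load of the tree.

There are finitely many trees, so all these realizations exist on a common open dense subset of $U$. For large $N$, distribute $N$ copies of the game so that a tree of probability $\beta$ receives at most $2\beta N$ of them. The product realization has at most $4C_0Nk_e\log n$ signals on $e$. Lemma 4.1 completes the proof. □

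**Proof of Lemma 6.4:** For any flow, (3) gives

$$\sum_ib_i\otimes g_i=\sum_e\Phi_e\otimes(g_{e^+}-g_{e^-}).$$

The left side is the block matrix in (8). Rank is subadditive, and it is multiplicative under Kronecker products. Apply this to the flow that Lemma 3.3 gives for $N$ copies, and divide by $N$. □

**Proof of Theorem 6.5:** The nodes will be labelled by multivariate Hankel matrices. Most links will change the label by rank one, while most interacting players will have labels differing by full rank.

For an integer $s\ge1$, put

$$q=2^s,\quad\ell=q^s,\quad Q=4sq,\quad T=Q^{3Qs},\quad\Lambda=\{0,\dots,2q-2\}^s.$$

For $a\in[Q]^s$, let $v(a)=(a^\beta)_{\beta\in\Lambda}\in\mathbb Z^\Lambda$ be its vector of monomials.

*Step 1: interpolation.* We claim that if $X\subseteq[Q]^s$ has density at least $1/2$, then for every $\beta\in\Lambda$

$$(Q!)^s\,\mathbf e_\beta=\sum_{a\in X}\omega_av(a)\quad\text{with }\omega_a\in\mathbb Z,\quad\sum_a|\omega_a|\le T. \tag{13}$$

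First consider one variable and a set $J\subseteq[Q]$ of $2q-1$ points. For $0\le j\le2q-2$, Lagrange interpolation gives

$$Q!\,\mathbf e_j=\sum_{a\in J}\omega_a(1,a,\dots,a^{2q-2}),$$

where $\omega_a$ is the coefficient of $t^j$ in $Q!\prod_{a'\in J\setminus\{a\}}(t-a')/(a-a')$. The denominator divides $(a-1)!(Q-a)!$, which divides $Q!$. So the $\omega_a$ are integers, and $\sum_a|\omega_a|\le Q\cdot Q!\,(Q+1)!\le Q^{3Q}$.

Keep $q$ and $Q$ fixed. We prove the analogue of (13) in $h$ variables, with factor $(Q!)^h$ and bound $Q^{3Qh}$, for sets of density greater than $h(2q-2)/Q$. The case $h=0$ is trivial. For $h\ge1$, at least $2q-1$ values of the first coordinate have fibers of density greater than $(h-1)(2q-2)/Q$; otherwise the total density would be at most $h(2q-2)/Q$. Apply the induction hypothesis in these fibers, and combine the results with the one-variable identity. Since $s(2q-2)/Q<1/2$, the claim follows.

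*Step 2: the network and the game.* Choose a prime $P$ with $T^4<P<2T^4$, and let $V=(\mathbb Z/P)^\Lambda$. Join $i$ to $i+t\,v(a)$ for all $i\in V$, $t\in[T]$ and $a\in[Q]^s$.

The $\Delta=TQ^s$ steps $t\,v(a)$ are distinct, have positive entries, and have $\ell_1$ norm at most $T^3<P/2$. Hence the graph is simple and has $n\Delta$ links. It is connected by (13), because $Q!$ is invertible modulo $P$.

Put $v^*=(Q!)^s\mathbf e_{(q-1,\dots,q-1)}$. Give player $i$ an action in $A_i=\mathbb R^\Delta$ and the cost

$$f_i(x)=\tfrac12|x_i|^2+\tfrac12x_i^\top x_{i+v^*}.$$

Then $F_i=x_i+\frac12x_{i+v^*}$, which is strongly monotone with modulus $1/2$.

*Step 3: the cut condition.* Fix $S\subseteq V$. For $v\in V$, let $D(v)$ be the number of nodes $i$ such that exactly one of $i$ and $i+v$ lies in $S$. Then

$$\rho(S)=\Delta\,D(v^*),\qquad|\partial S|=\Delta\ \mathbb E_{t,a}\,D(t\,v(a)),$$

with $t$ and $a$ uniform. By Parseval's identity, $D(v)=\sum_\theta W_\theta\sin^2(\pi\theta\cdot v)$, where $\theta$ ranges over $(P^{-1}\mathbb Z/\mathbb Z)^\Lambda$ and the weights $W_\theta\ge0$ depend only on $S$. As $12\pi^2<120$, it suffices to prove that for every $\theta$

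$$\sin^2(\pi\theta\cdot v^*)\le12\pi^2\ \mathbb E_{t,a}\sin^2\big(\pi t\,\theta\cdot v(a)\big). \tag{14}$$

Let $\|\cdot\|$ denote distance to the nearest integer. For real $\tau$,

$$\mathbb E_t\sin^2(\pi t\tau)\ge\tfrac16\min(1,T\|\tau\|)^2. \tag{15}$$

Indeed, if $T\|\tau\|\le1$, use $|\sin\pi t\tau|\ge2t\|\tau\|$ for $t\le T/2$, noting that $T$ is even. If $T\|\tau\|\ge1$, then $|\sum_{t\le T}\cos2\pi t\tau|\le1/(2\|\tau\|)\le T/2$, so the mean is at least $1/4$.

Let $\mu$ be a median of $\|\theta\cdot v(a)\|$ over $a$. At least half of these values are $\ge\mu$, so by (15) the expectation in (14) is at least $\min(1,T\mu)^2/12$. At least half are $\le\mu$, so (13) gives $\|\theta\cdot v^*\|\le T\mu$. The left side of (14) is thus at most $\pi^2\min(1,T\mu)^2$. This proves (14).

*Step 4: the labels.* For $v\in\mathbb Z^\Lambda$, define the real $\ell\times\ell$ matrix

$$\mathsf H(v)=[v_{\beta+\beta'}]_{\beta,\beta'\in\{0,\dots,q-1\}^s}.$$

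The map $\mathsf H$ is linear. The matrix $\mathsf H(t\,v(a))=t[a^\beta a^{\beta'}]$ has rank one. The matrix $\mathsf H(v^*)$ is a nonzero multiple of a permutation matrix, so it has rank $\ell$. Represent each node $i$ in $\{0,\dots,P-1\}^\Lambda$, and put $g_i=\mathsf H(i)$.

Adding a nonnegative vector $v$ causes a reduction modulo $P$ for at most a fraction $|v|_1/P$ of the nodes. For all other nodes, $g_{i+v}-g_i=\mathsf H(v)$. For every step $t\,v(a)$, and also for $v^*$, this fraction is at most $1/T\le1/\ell\le1/2$. Therefore

$$\sum_{\{i,j\}\in E}\operatorname{rank}(g_i-g_j)\le2n\Delta,\qquad\sum_i\operatorname{rank}(g_i-g_{i+v^*})\ge\frac{n\ell}2.$$

The matrix in (8) has at most one nonzero block in each block row and block column, namely $\frac12I_\Delta\otimes(g_i-g_{i+v^*})$. Its rank is thus at least $n\Delta\ell/2$. Lemma 6.4 gives $\max_ek_e\ge\ell/4$.

*Step 5: the size.* We have $\log n=|\Lambda|\log P$, with $\ell\le|\Lambda|\le2^s\ell$ and $\log P\le15Qs\log Q=2^{O(s)}$. Hence $\ell\le\log n\le2^{O(s)}\ell$. Since $\ell=2^{s^2}$, also $s\le\sqrt{\log\log n}$. It follows that $\ell/4\ge2^{-C\sqrt{\log\log n}}\log n$ for an absolute constant $C$. □

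**REFERENCES**

[1] H. Abelson, Lower bounds on information transfer in distributed computations, *J. ACM*, **27** (1980), 384–392.

[2] M. Adler, N. J. A. Harvey, K. Jain, R. Kleinberg and A. R. Lehman, On the capacity of information networks, in *ACM-SIAM Symp. on Discrete Algorithms*, (2006), 241–250.

[3] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, Index coding with side information, *IEEE Trans. Inf. Theory*, **57** (2011), 1479–1494.

[4] M. Bianchi, G. Belgioioso and S. Grammatico, Fast generalized Nash equilibrium seeking under partial-decision information, arXiv:2003.09335.

[5] G. Carnevale, F. Fabiani, F. Fele, K. Margellos and G. Notarstefano, Tracking-based distributed equilibrium seeking for aggregative games, arXiv:2210.14547.

[6] S. Chandrasekaran, E. N. Epperly and N. Govindarajan, Graph-induced rank structures and their representations, arXiv:1911.05858.

[7] P. Chen, A lower bound for the dimension of the message space of the decentralized mechanisms realizing a given goal, *J. Math. Econom.*, **21** (1992), 249–270.

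[8] M. E. Fisher and A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, *Proc. Cambridge Philos. Soc.*, **54** (1958), 417–425.

[9] G. D. Forney, Codes on graphs: normal realizations, *IEEE Trans. Inf. Theory*, **47** (2001), 520–548.

[10] A. Gadde, V. Krishna and T. Sharma, New multipartite entanglement measure and its holographic dual, *Phys. Rev. D*, **106** (2022), 126001.

[11] L. Hurwicz and S. Reiter, *Designing Economic Mechanisms*, Cambridge Univ. Press, 2006.

[12] T. Kailath, S.-Y. Kung and M. Morf, Displacement ranks of matrices and linear equations, *J. Math. Anal. Appl.*, **68** (1979), 395–407.

[13] S. Khot and A. Naor, Nonembeddability theorems via Fourier analysis, *Math. Ann.*, **334** (2006), 821–852.

[14] J. Koshal, A. Nedić and U. V. Shanbhag, Distributed algorithms for aggregative games on graphs, *Oper. Res.*, **64** (2016), 680–704.

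[15] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM*, **46** (1999), 787–832.

[16] Z. Li and B. Li, Network coding: the case of multiple unicast sessions, in *Allerton Conf. on Communication, Control, and Computing*, (2004).

[17] N. Linial, E. London and Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, *Combinatorica*, **15** (1995), 215–245.

[18] T. Marschak and S. Reichelstein, Network mechanisms, informational efficiency, and hierarchies, *J. Econom. Theory*, **79** (1998), 106–141.

[19] C. St. J. A. Nash-Williams, Edge-disjoint spanning trees of finite graphs, *J. London Math. Soc.*, **36** (1961), 445–450.

[20] E. Nekouei, G. N. Nair, T. Alpcan and R. J. Evans, Lower bounds on the complexity of solving two classes of non-cooperative games, arXiv:1701.06717.

[21] C. V. Nguyen, P. H. Hoang and H.-S. Ahn, Distributed optimization algorithms for game of power generation in smart grid, *Numer. Algebra Control Optim.*, **9** (2019).

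[22] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, in *ACM Symp. on Theory of Computing*, (2008), 255–264.

[23] Z. Ren, C. Jiang, L. Wang, Y. Liu and K. Ding, Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels, arXiv:2608.12022.

[24] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, *J. ACM*, **27** (1980), 701–717.

[25] B. D. H. Tellegen, A general network theorem, with applications, *Philips Res. Rep.*, **7** (1952), 259–269.

[26] W. T. Tutte, On the problem of decomposing a graph into $n$ connected factors, *J. London Math. Soc.*, **36** (1961), 221–230.
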